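# Learning Thermal States in Rényi Divergence: An Almost Exponential Gap Between the Two Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi divergences of order $\alpha>1$ have been proposed as loss functions that let quantum neural networks learn thermal states without barren plateaus. We ask how much data is needed before any classically specified model can make such a loss small. For the reverse divergence $D_\alpha(\text{model}\|\text{data})$, we show that $\exp(n^{1-\gamma})$ copies can be necessary, for any fixed $\gamma>0$, once $\beta(1-1/\alpha)$ exceeds a constant depending only on $\gamma$. Here $n$ is the number of qubits and $\beta$ is the inverse temperature. The hard Hamiltonians have bounded degree. They can be chosen with finite range in three dimensions, or with exponentially decaying interactions in two. The bound holds for every architecture, measurement and optimizer.

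For bounded-degree Hamiltonians with known terms at fixed temperature, we prove two complementary results. Polynomially many copies suffice when $\beta(1-1/\alpha)$ is below a smaller constant. For the forward divergence, polynomially many copies suffice at every temperature and every order, using a quantum Boltzmann machine with classical hidden units.

## Introduction

The choice of loss function strongly affects whether a quantum generative model can be trained. Kieferová, Ortiz Marrero and Wiebe [1] observed that unbounded losses fall outside the standard barren plateau theorems. They proposed minimizing the maximal Rényi divergence $\log\mathrm{Tr}(\sigma^2\rho^{-1})$ between a model $\sigma$ and data $\rho$, with thermal state learning and Hamiltonian learning as applications. The approach was later combined with adaptive circuits [2]. Other work has shown that large gradients can be useless when they must be estimated from few measurements [3, 4].

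A more basic question is whether the data determine any model with small loss. There is good reason to expect so. The coefficients of a bounded-degree Hamiltonian can be learned from polynomially many copies of its thermal state at any constant temperature [5, 6], and the state can be learned in trace distance [7]. For classical systems, accurate coefficients give every probability to small relative error, so all Rényi divergences are small.

We show that this expectation fails for quantum systems. We construct two local Hamiltonians whose thermal states, at constant temperature, take almost exponentially many copies to distinguish. Yet no density matrix has small reverse Rényi divergence to both. The obstruction is statistical, so no ansatz, initialization or gradient estimator can remove it. We locate the temperature at which it appears up to a constant factor, uniformly in the order of the divergence. We also show that exchanging the two arguments of the divergence and adding hidden units removes it.

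The closest earlier work concerns imaginary-time evolution. Araki proved that it keeps local operators bounded in one dimension [8]. Bouch showed that it can blow up in two dimensions, using lattice trees that can be grown in many different orders [9], and we borrow this mechanism. Pettinari [10] and Wesle [11] recently refuted the weak Gibbs property, a multiplicative comparison between marginals of an equilibrium state and finite-volume thermal states.

These results concern specified operators or pairs of states, whereas a learning lower bound must exclude every possible output. The distinction matters: in the forward direction, nearby thermal states can be far apart (Theorem 4) although learning is easy (Theorem 3). To exclude every output, we make Bouch's mechanism operate in typical thermal configurations. For this we use conservation laws and Toom's error-correcting rule [12, 13].

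## 1 Preliminaries

### 1.1 Quantum Boltzmann Machines

A *$g$-bounded family* on $n$ qubits is a known list of distinct non-identity Pauli strings $P_1,\dots,P_M$. Each string acts on at most $g$ qubits, and each qubit is acted on by at most $g$ strings. For $\theta\in[-1,1]^M$, put
$$H(\theta)=\sum_i\theta_iP_i,\qquad \rho_\theta=e^{-\beta H(\theta)}/Z(\theta),\qquad Z(\theta)=\mathrm{Tr}\,e^{-\beta H(\theta)} .$$
The state $\rho_\theta$ is an all-visible quantum Boltzmann machine (QBM). A QBM with hidden units is a marginal of a thermal state of a larger system.

We use the following result of Bakshi, Liu, Moitra and Tang [6, Theorem 1.1 and Remark 1.2]. For fixed $g$ and $\beta>0$, all coordinates of $\theta$ can be estimated to within $\delta$, with probability $0.99$, from $\mathrm{poly}(M,1/\delta)$ copies of $\rho_\theta$.

### 1.2 Rényi Divergences

Logarithms are natural. For $\alpha\in(1,\infty]$ we write throughout
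$$s=1-1/\alpha .$$
The sandwiched Rényi divergence is
$$D_\alpha(\sigma\|\rho)=\frac2s\log\big\|\rho^{-s/2}\sigma^{1/2}\big\|_{2\alpha}.$$
It increases with $\alpha$ and obeys data processing [17]. The value $D_\infty(\sigma\|\rho)$ is the least $D$ with $\sigma\preceq e^D\rho$. The loss of [1], $\widetilde D_2(\sigma\|\rho)=\log\mathrm{Tr}(\sigma^2\rho^{-1})$, satisfies $D_2\le\widetilde D_2\le D_\infty$.

Data processing under a two-outcome measurement gives, for every projector $P$,
$$\mathrm{Tr}(\sigma P)\le\big(e^{D_\alpha(\sigma\|\rho)}\,\mathrm{Tr}(\rho P)\big)^s. \tag{1}$$

### 1.3 Learners

A *learner* performs an arbitrary joint measurement on $N$ copies of the data state $\rho$. It then outputs a classical description of a density matrix $\sigma$, such as the weights of a unitary network or a QBM. There is no limit on its running time or on the size of the model.

As in [1], we call $D_\alpha(\sigma\|\rho)$ the *reverse* loss and $D_\alpha(\rho\|\sigma)$ the *forward* loss. A learner *achieves* a bound on the loss if it meets that bound with probability at least $2/3$ for each target under consideration.

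## 2 Sample complexity of reverse Rényi training

**Theorem 1** (Lower bound for all learners, proof in Supplementary Material A–C). *There is an absolute constant $g$, and for every $\gamma\in(0,1)$ a constant $C_\gamma$, with the following property. Fix $\alpha\in(1,\infty]$ and $\beta$ with $s\beta\ge C_\gamma$. For all sufficiently large $n$ and every integer $1\le m\le n^{1-\gamma}$, some $g$-bounded family on $n$ qubits contains thermal states $\rho,\rho'$ such that:*

1. *Every density matrix $\sigma$ satisfies $\max\{D_\alpha(\sigma\|\rho),D_\alpha(\sigma\|\rho')\}\ge m/16$.*
2. *Every learner that achieves reverse loss below $m/16$ on both targets uses at least $\exp\big((n/m)^{1-\gamma}\big)$ copies.*

*The family can be chosen in either of two geometries:*

- *The qubits occupy distinct sites of $\mathbb Z^3$, and the interaction range is an absolute constant.*
- *The qubits occupy distinct sites of $\mathbb Z^2$, and a term of diameter $d$ has strength at most $e^{-d}$.*

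Since $\widetilde D_2\ge D_2$, the theorem applies to the loss of [1] whenever $\beta\ge2C_\gamma$. A small constant loss then requires $\exp(n^{1-\gamma})$ copies. For $\gamma\le1/2$, even a loss of $\lfloor\sqrt n\rfloor/17$ requires superpolynomially many.

Part 1 has no classical analogue. If two probability distributions are close, their pointwise minimum has mass close to one and is dominated by both. Here, taking $\alpha=\infty$, every positive operator dominated by both $\rho$ and $\rho'$ has trace at most $e^{-m/16}$.

The proof uses a Hamiltonian in which a cluster of excitations can grow along a binary tree. A weak coupling at the root starts the growth, and the two targets differ in whether that coupling is present. A cluster of size $k$ can grow in $k!\,e^{-O(k)}$ orders, whose amplitudes add constructively. The coupling therefore gives the empty configuration a weight $e^{-O(E)}$ at very large energies $E$. At low temperature, a thermal state allows only $e^{-\Omega(\beta E)}$ there. We show that a model resembling the data must have such an excessive energy tail for at least one of the two Hamiltonians.

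Thermal excitations are the main difficulty, because they could cancel the tail or cut the long branches of the tree. Conservation laws decouple them exactly from the growing cluster, and error correction carries the growth past them.

## 3 Absence of the obstruction at high temperature and in one dimension

**Theorem 2** (Stable regimes, proof in Supplementary Material D). *Fix $g$, $\beta>0$ and $\alpha\in(1,\infty]$. Consider a $g$-bounded family, and assume one of the following:*

1. *$s\beta\le 1/(2g^2)$;*
2. *the strings $P_i$ commute;*
3. *the qubits form a chain and the strings have a fixed finite range.*

*Then for every $\eta\in(0,1]$, a learner that outputs an all-visible QBM achieves reverse loss at most $\eta$ with $\mathrm{poly}(n,1/\eta)$ copies. Without these assumptions, $e^{O(n)}\mathrm{poly}(1/\eta)$ copies suffice.*

The last statement shows that the exponent $1-\gamma$ in Theorem 1 cannot be raised above one. Together, the two theorems identify $\beta(1-1/\alpha)$ as the parameter that governs the worst case, up to a constant factor. At low temperature, only orders $\alpha=1+O(1/\beta)$ admit a general polynomial guarantee.

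## 4 Application: Learning thermal states with hidden units

The reverse direction was preferred in [1] because the inverse of the data state stays fixed during training. Statistically, the forward direction is far better behaved.

**Theorem 3** (Forward learning at every temperature, proof in Supplementary Material E). *Fix $g$ and $\beta>0$. For every $g$-bounded family and every $\eta\in(0,1]$, there is a learner that uses $\mathrm{poly}(n,1/\eta)$ copies of $\rho_\theta$ and, with probability $0.99$, outputs a state $\sigma$ with*
$$\rho_\theta\preceq e^{\eta}\sigma .$$
*The output is a QBM with one classical hidden unit per term. Each hidden unit takes $O(n+\log(1/\eta))$ values.*

Thus $\widetilde D_2(\rho_\theta\|\sigma)$ and all $D_\alpha(\rho_\theta\|\sigma)$ are at most $\eta$. With polynomial data, one can build a model that underestimates no measurement probability, however small, by more than a factor $e^\eta$. By Theorem 1, the corresponding guarantee against overestimation can require almost exponential data.

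## 5 Application: Hamiltonian learning

Theorem 3 does not follow by substituting estimated coefficients into the Hamiltonian. That estimator can fail even with exponentially accurate coefficients, and it does so already for finite-range interactions in the plane.

**Theorem 4** (Extensive loss from one small error, proof in Supplementary Material F). *There are absolute constants $c,C>0$ with the following property. For infinitely many $n$, there are Hamiltonians $H,H'$ on $n$ sites of $\mathbb Z^2$, with range and strength bounded by absolute constants, that differ by one local term of norm at most $e^{-n}$. Whenever $s\beta\ge C$, their thermal states satisfy*
$$D_\alpha(\rho\|\rho')\ge c\beta n .$$

Either state can play the role of the data, so this affects both directions of the loss. By the mean value theorem, the QBM loss $\widetilde D_2$ has exponentially large gradients exponentially close to its minimizer.

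## 6 Conclusion

For thermal data at constant temperature, the two directions of a Rényi divergence can differ almost exponentially in sample complexity. The reverse loss can fail for lack of data alone, even though the Hamiltonian is efficiently learnable. The forward loss has no such obstruction for bounded-degree families once hidden units are allowed.

Our lower bound is a worst-case statement. The hard Hamiltonians are not translation invariant, and the constants are large. It does not conflict with the gradient formulas or the small-scale experiments of [1]. Theorem 3 constructs a good model directly and makes no claim about gradient descent. It remains open whether Theorem 1 holds for finite-range interactions in two dimensions, or for generic Hamiltonians.

---

# Supplementary Material

## A The hard Hamiltonians

### A.1 Construction

A *wire* of length $\ell$, attached to a source vertex, consists of layers $t=1,\dots,\ell$. Layer $t$ is the torus $\mathbb Z_{w_t}^2$, where the width $w_t$ is the largest power of two with $w_t^8\le t$.

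Each vertex has three *inputs*, counted with multiplicity. All three inputs of the single vertex in layer $1$ are the source. For $t\ge2$, the inputs of $(x,t)$ are
$$(x,t-1),\quad(x+e_1,t-1),\quad(x+e_2,t-1),$$
with positions reduced modulo $w_{t-1}$. The *output* of the wire is $(0,\ell)$.

Take a complete binary tree of height $L$ with root $r$, where leaves have height $0$. Replace each edge from height $j$ to height $j-1$ by a wire, said to be of *level* $j$. The upper node is its source and the lower node is its output. Wire lengths are chosen in Section C.

The *children* of a vertex $v$ are the vertices having $v$ as an input. There are at most $12$. Its *siblings* are the other vertices of its layer at offsets in $\{-1,0,1\}^2$. There are at most $8$. Distinct inputs of a vertex are siblings of one another.

Place a qubit on each vertex, and let $n_v=|1\rangle\langle1|_v$ indicate that $v$ is excited. For $v\ne r$, let $M_v$ be the projector onto a majority of the inputs of $v$ being excited, and put $q_v=n_v(1-M_v)$. We call $v$ a *seed* when $q_v=1$. Define
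$$F_v=X_v\prod_{c\text{ child of }v}(1-n_c)\prod_{u\text{ sibling of }v}(1-q_u),$$
$$H_\varepsilon=\sum_vn_v+\sum_{v\ne r}\lambda_vM_vF_v+\varepsilon F_r. \tag{2}$$
This is a kinetically constrained model in the spirit of [15].

Each flip term is $X_v$ times a diagonal projector on a bounded number of other qubits. We require $0<\lambda_v\le\lambda$ and $0\le\varepsilon\le\lambda$. Here $\lambda\le1/8$ is an absolute constant, small enough that the coefficients of the flip terms involving any one qubit sum to at most $1/8$.

Let $\rho_\varepsilon$ be the thermal state of $H_\varepsilon$, and write $\lambda_r=\varepsilon$. Everything in Section A also holds if all widths are set to $1$.

A flip at $v$ occurs only when all children of $v$ are unexcited and, if $v\ne r$, $M_v=1$. It therefore changes no $q_u$. So the set $Q$ of seeds is conserved. For $H_0$, the projector $q_r:=n_r$ is conserved as well.

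**Lemma 5** (Seeds are rare). *Let $p=e^{-\beta/2}$. For every vertex set $U$, $\mathrm{Tr}\big(\rho_0\prod_{v\in U}q_v\big)\le p^{|U|}$.*

*Proof.* Let $P=\prod_{v\in U}q_v$. Obtain $G$ from $H_0$ by deleting all flip terms that involve $U$, so that $\|H_0-G\|\le|U|/8$. Since $P$ commutes with $H_0$,
$$\mathrm{Tr}(Pe^{-\beta H_0})=\mathrm{Tr}_{\mathrm{ran}P}\,e^{-\beta PH_0P}\le e^{\beta|U|/8}\,\mathrm{Tr}_{\mathrm{ran}P}\,e^{-\beta PGP}\le e^{\beta|U|/8}\,\mathrm{Tr}(Pe^{-\beta G}).$$
The last step is Jensen's inequality in an eigenbasis of $PGP$.

The qubits of $U$ are decoupled in $G$, and $P\preceq\prod_{v\in U}n_v$. Hence
$$\mathrm{Tr}(Pe^{-\beta G})\le e^{-\beta|U|}\,\mathrm{Tr}\,e^{-\beta G}\le e^{-7\beta|U|/8}\,\mathrm{Tr}\,e^{-\beta H_0}.\qquad\square$$

### A.2 Exact decoupling of thermal excitations

Fix a set $Q$ of non-root vertices. We classify vertices recursively, starting from the root.

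- A vertex is *faulty* if it, one of its siblings, or one of its children belongs to $Q$.
- The root is *alive* if it is not faulty. Any other vertex is alive if it is not faulty and a majority of its inputs are alive. Vertices that are not alive are *dead*.
- A non-root vertex is *tainted* if it belongs to $Q$ or a majority of its inputs are tainted. The root is never tainted.

Let $\mathcal K_Q$ be the span of the configurations whose seed set is $Q$ and whose excited vertices are all alive or tainted. These subspaces are mutually orthogonal.

Call a set $S$ of alive vertices *admissible* if each non-root member has a majority of its inputs in $S$. Let $\mathcal A_Q$ have an orthonormal basis $|S\rangle$ indexed by admissible sets, and let $\hat N|S\rangle=|S|\,|S\rangle$.

**Lemma 6** (Decoupling). *Suppose that $r$ is alive. Then $\mathcal K_Q$ is invariant under $H_\varepsilon$, and*
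$$\mathcal K_Q=\mathcal A_Q\otimes\mathcal B_Q,\qquad H_\varepsilon|_{\mathcal K_Q}=h_\varepsilon\otimes I+I\otimes h'$$
*for some space $\mathcal B_Q$ and operator $h'$. Moreover:*

*(a) The matrix of $h_\varepsilon$ is entrywise nonnegative. If $v\notin S$, both $S$ and $S\cup\{v\}$ are admissible, and $S$ contains no child of $v$, then $\langle S\cup\{v\}|h_\varepsilon|S\rangle=\lambda_v$.*

*(b) $h_0|\emptyset\rangle=0$, $h_0\succeq\hat N/2$, and $h_\varepsilon=h_0+\varepsilon\big(|\emptyset\rangle\langle\{r\}|+|\{r\}\rangle\langle\emptyset|\big)$.*

*(c) Every configuration with seed set $Q$ and unexcited root lies in $|\emptyset\rangle\otimes\mathcal B_Q$.*

*Proof.* We first show by induction that a tainted vertex $v$ and all its siblings are dead. If $v\in Q$, they are all faulty. Otherwise two inputs of $v$ are tainted. If $v$ is in layer $1$, it has no siblings and its source is dead, so the claim holds. In a later layer, consider $v+z$ with $z\in\{-1,0,1\}^2$. Two of its inputs are translates by $z$ of tainted vertices. They are dead by induction, so $v+z$ is dead.

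It follows that no vertex has both an alive input and a tainted input. In particular, an alive vertex has no tainted input. A tainted vertex has no alive input either: it has a tainted input, or else it lies in $Q$ and its inputs are faulty. Thus *no input edge joins an alive vertex to a tainted one*.

Suppose a flip excites $v$ in a configuration of $\mathcal K_Q$. The constraints in (2) imply that $v$ is not faulty. If $v\neq r$, two of its inputs are excited, and they are both alive or both tainted. So $v$ is alive or tainted. This proves invariance, and shows that flip terms at all other vertices vanish on $\mathcal K_Q$.

On $\mathcal K_Q$ the sibling factors in (2) are constants, equal to $1$ at alive vertices. The seed condition and the flip term at an alive vertex therefore depend only on alive qubits. Those at a tainted vertex depend only on tainted qubits. This gives the tensor decomposition and (a).

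Every nonempty admissible set is connected and contains $r$. So $F_r$ acts only between $\emptyset$ and $\{r\}$, and $h_0|\emptyset\rangle=0$. Also $\lambda_vM_vF_v\succeq-\lambda_v\sum_un_u$, summed over the distinct inputs $u$ of $v$. This gives $h_0\succeq\frac78\hat N$ and proves (b).

If the root is unexcited, induction shows that every excited vertex is tainted. This proves (c). $\square$

The input graph has degree at most $15$, so there are at most $(15e)^j\le e^{4j}$ admissible sets of size $j$. For $\beta\ge32$, part (b) gives
$$\mathrm{Tr}\,e^{-\beta h_\varepsilon/2}\le e^{\beta/16}\sum_{j\ge0}e^{4j-\beta j/4}\le e^{\beta/8}.$$
Also $\mathrm{Tr}\,e^{-\beta h_\varepsilon}\ge1$, because $\langle\emptyset|h_\varepsilon|\emptyset\rangle=0$. Hence for all $E\ge1$ and $0\le\varepsilon\le\lambda$,
$$\frac{\mathrm{Tr}\big(e^{-\beta h_\varepsilon}\,\mathbf 1[h_\varepsilon\ge E/2]\big)}{\mathrm{Tr}\,e^{-\beta h_\varepsilon}}\le e^{-\beta E/4+\beta/8}\le e^{-\beta E/8}. \tag{3}$$

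### A.3 No model fits both targets

Fix $\varepsilon>0$, $\Lambda\ge1$ and $K\ge4\Lambda$. Call $Q$ *explosive* if the root is alive and, for some integer $k\ge K$,
$$\big\|h_\varepsilon^k|\emptyset\rangle\big\|\ge(2ek/\Lambda)^k. \tag{4}$$

**Lemma 7.** *If $Q$ is explosive, there are an integer $E\ge K/\Lambda$ and a projector $\Pi$ on $\mathcal A_Q$ with the following properties. For $A_0=\mathbf 1[h_0\ge E/2]$ and $A_\varepsilon=\mathbf 1[h_\varepsilon\ge E]$,*
$$\langle\emptyset|A_\varepsilon|\emptyset\rangle\ge e^{-2\Lambda E},\qquad\langle\emptyset|\Pi|\emptyset\rangle\ge\tfrac12,\qquad\Pi\preceq2e^{2\Lambda E}(A_0+A_\varepsilon).$$

*Proof.* By (4),
$$\langle\emptyset|e^{\Lambda|h_\varepsilon|}|\emptyset\rangle\ge\frac{\Lambda^{2k}}{(2k)!}\big\|h_\varepsilon^k|\emptyset\rangle\big\|^2\ge e^{2k}.$$
Suppose the first inequality of the lemma failed for every integer $E\ge E_0=\lceil k/\Lambda\rceil$. Since $h_\varepsilon\succeq-1/8$, the left side above would be at most
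$$e^{\Lambda E_0}+\sum_{E\ge E_0}e^{\Lambda(E+1)-2\Lambda E}\le e^{k+\Lambda}+2e^{\Lambda-k}<e^{2k}.$$
This is a contradiction. So fix $E\ge E_0$ with $a^2:=\langle\emptyset|A_\varepsilon|\emptyset\rangle\ge e^{-2\Lambda E}$.

Let $P=I-A_0-|\emptyset\rangle\langle\emptyset|$. This projector commutes with $h_0$, and $h_0<E/2$ on its range. If $h_\varepsilon\psi=x\psi$ with $x\ge E$, Lemma 6(b) gives
$$(x-h_0)P\psi=\varepsilon\langle\emptyset|\psi\rangle\,P|\{r\}\rangle ,$$
and so $\|P\psi\|\le(2\varepsilon/E)|\langle\emptyset|\psi\rangle|$. Expanding $A_\varepsilon|\emptyset\rangle$ in such eigenvectors gives $\|PA_\varepsilon|\emptyset\rangle\|\le2\varepsilon a^2/E\le a^2$.

Define $u=a^{-2}(I-A_0)A_\varepsilon|\emptyset\rangle$. Then $\langle\emptyset|u\rangle=1$ and $1\le\|u\|^2\le2$. For every vector $y$,
$$|\langle u|y\rangle|=a^{-2}\big|\langle\emptyset|A_\varepsilon|y\rangle-\langle\emptyset|A_\varepsilon A_0|y\rangle\big|\le a^{-1}\big(\|A_\varepsilon y\|+\|A_0y\|\big).$$
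The projector $\Pi$ onto $u$ therefore has both required properties. $\square$

**Lemma 8.** *Suppose that, under $\rho_0$, with probability at least $1/2$ the root is unexcited and the seed set is explosive. If $s\beta\ge64\Lambda$ and $e^{-2K}\le s/128$, then every state $\sigma$ on $m$ copies of the system satisfies*
$$D:=\max\big\{D_\alpha(\sigma\|\rho_0^{\otimes m}),\,D_\alpha(\sigma\|\rho_\varepsilon^{\otimes m})\big\}\ge m/16 .$$

*Proof.* Extend the projectors of Lemma 7 by the identity on $\mathcal B_Q$ and by zero outside $\mathcal K_Q$. Let $\overline\Pi$ be the sum of the projectors $\Pi$ over explosive $Q$. Let $A_{0,E}$ and $A_{\varepsilon,E}$ be the sums of $A_0$ and $A_\varepsilon$ over those explosive $Q$ whose chosen integer is $E$. These sums are projectors, and
$$I\preceq(I-\overline\Pi)+\sum_{E\ge K/\Lambda}2e^{2\Lambda E}(A_{0,E}+A_{\varepsilon,E})=:\sum_ic_iR_i. \tag{5}$$

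Since $|\emptyset\rangle$ is an eigenvector of $h_0$, Lemmas 6(c) and 7 give $\mathrm{Tr}(\rho_0\overline\Pi)\ge1/4$. By (3), both $\mathrm{Tr}(\rho_0A_{0,E})$ and $\mathrm{Tr}(\rho_\varepsilon A_{\varepsilon,E})$ are at most $e^{-\beta E/8}$.

Take the $m$-th tensor power of (5) and its expectation in $\sigma$. Bound each product projector by the geometric mean of the two instances of (1). The resulting sum factorizes:
$$1\le e^{sD}\Big[\sum_ic_i\big(\mathrm{Tr}(\rho_0R_i)\,\mathrm{Tr}(\rho_\varepsilon R_i)\big)^{s/2}\Big]^m .$$
The bracket is at most
$$(3/4)^{s/2}+4\sum_{E\ge K/\Lambda}e^{2\Lambda E-s\beta E/16}\le1-\frac s8+8e^{-2K}\le1-\frac s{16}.$$
Hence $sD\ge sm/16$. $\square$

## B Wires survive thermal noise

A wire *fails* if its output is dead when the wire is considered alone, with an alive source and only the seeds inside it. In particular, it fails if its first vertex is a seed.

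The seeds are not independent, so we bound probabilities through witnesses. An event has *weight at most $f$* if there is a collection of vertex sets $U$, its witnesses, such that $\sum_Up^{|U|}\le f$ and the event forces $U\subseteq Q$ for some witness $U$. By Lemma 5, its probability under $\rho_0$ is then at most $f$. Weight bounds add under unions. They multiply under intersections of events whose witnesses lie in disjoint regions.

We use the explanation tree lemma for Toom's rule, in the form given by Gács [13, Lemma 2.3], following [12, 14].

> Let $\xi:\mathbb Z^2\times\mathbb Z\to\{0,1\}$ vanish at times $t\le0$, and let $\mathcal N$ be a set of space-time points. Suppose that whenever $\xi(x,t)=1$ and $(x,t)\notin\mathcal N$, at least two of $\xi(x,t-1)$, $\xi(x+e_1,t-1)$, $\xi(x+e_2,t-1)$ equal $1$. Then every point $u$ with $\xi(u)=1$ belongs to a finite tree whose points are no later than $u$ and whose edges join points at $\ell_\infty$ distance $1$. If $f$ of its points lie in $\mathcal N$, it has at most $4(f-1)$ edges.

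For $u\in\mathcal N$, the one-point tree suffices. The next proof adapts the argument for a fixed torus in [13] to growing widths.

**Lemma 9.** *The failure of a wire has weight at most $\varphi(p)$, with witnesses inside the wire. The function $\varphi$ is independent of the length, and $\varphi(p)\to0$ as $p\to0$.*

*Proof.* Lift each layer periodically to $\mathbb Z^2$. Let $\xi$ indicate the dead points, and let $\mathcal N$ consist of the faulty points. Put $w_t=1$ for $t\le0$.

Suppose the output is dead. Traversing its explanation tree gives a walk of at most $8f$ points that ends at $(0,\ell)$ and visits $f\ge1$ distinct faulty points. Mark the first visit to each of them.

Cut the walk into consecutive segments, giving $w_t$ points to a segment that starts at time $t$. The last segment may be shorter. Some segment, with $d$ points say, carries at least $d/8$ marks.

If this segment starts in a layer of width $w$, its diameter is less than $w$, and all its layers have width between $w/2$ and $2w$. So at most four distinct points of it project to any one vertex of the wire. Its projection therefore contains at least $d/32$ faulty vertices.

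A seed makes at most $12$ vertices faulty, and a faulty vertex has at most $21$ possible causes. Thus $Q$ contains at least $d/384$ members of a set of at most $21d$ vertices determined by the projected segment. We take all such subsets as witnesses.

It remains to count segments with $d$ points. There are at most $27^d$ sequences of steps. The last segment is determined by its steps. Any other marked segment starts in one of fewer than $256d^8$ layers of width $d$. Its projection is determined by that layer, its steps, and its starting position modulo $2d$. So we may take
$$\varphi(p)=\sum_{d\ge1}1025\,d^{10}\big(27\cdot2^{21}\,p^{1/384}\big)^d.\qquad\square$$

## C Proof of Theorem 1: Lower bound for all learners

### C.1 Geometry

Let $\ell_j=2^{\lceil j/2\rceil}$. We use the standard H-tree layout in the plane. The two nodes below a node of height $j$ are displaced from it by $\pm\ell_j$, horizontally for odd $j$ and vertically for even $j$. All nodes occupy distinct sites, and nodes of height $j$ are at least $2\ell_j$ apart.

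*Two dimensions.* Give every wire length $1$. Let $\lambda_v=\lambda e^{-d_v}$, where $d_v$ is the diameter of the flip term at $v$. At level $j$ we have $d_v=O(2^{j/2})$.

*Three dimensions.* Give the wires of level $j$ length $\ell_j$, and let $\lambda_v=\lambda$. Such a wire has at most $\ell_j^{5/4}$ vertices.

Raise each node of height $j$ to altitude $\ell_j$. Place the layers of a wire along the segment joining its endpoints, one per unit of planar distance, rounding to lattice points. Within layer $t$, place $x$ at the transverse offset $(\pi_t(x_1),\pi_t(x_2))$. With $w=w_t$ and $|y|_w=\mathrm{dist}(y,w\mathbb Z)$, the folding map is
$$\pi_t(y)=\min\big\{|y|_w,\ w/2+(t-w^8)-|y|_w\big\}.$$

This map is at most four-to-one and satisfies $\pi_t(0)=0$. At the first layer of width $w\ge2$ it equals $|y|_{w/2}$, which agrees with the preceding layer. It then unfolds to $|y|_w$ at unit speed. Hence inputs, children and siblings lie at bounded distance.

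A wire of level $j$ stays within $O(\ell_j)$ of its source, at altitudes between $\ell_j/2$ and $2\ell_j$. Each lattice site therefore meets $O(1)$ wires and receives $O(1)$ qubits. After a constant dilation, the qubits occupy distinct sites and the range is still bounded.

In both geometries the system has at most $C_22^L$ qubits, for an absolute constant $C_2$. Expanding (2) in Pauli strings and dropping the identity gives a $g$-bounded family with $g$ absolute.

### C.2 Counting growth orders

Assign each vertex a window in $[0,1]$. The root receives $(0,\frac1{L+1})$. For a wire of level $j$, divide $(\frac1{j+1},\frac1j)$ equally among its layers, in order. Let $\delta_v$ be the length of the window of $v$. In both geometries there is an absolute constant $C_1$ such that every wire $W$ of level $j$ satisfies
$$\sum_{v\in W}\log\frac1{\lambda_v\delta_v}\le C_12^{2j/3}. \tag{6}$$
Indeed, the sum is $O(2^{j/2})$ in two dimensions and $O(j2^{5j/8})$ in three.

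Let $S$ be a set of $k$ alive vertices that contains $r$ and all alive inputs of its members. We claim that
$$\langle S|h_\varepsilon^k|\emptyset\rangle\ge k!\prod_{v\in S}\lambda_v\delta_v. \tag{7}$$

To see this, give the members of $S$ independent uniform times in $[0,1]$. With probability $\prod_v\delta_v$ each falls in its window, and then each comes after its inputs in $S$. So at least $k!\prod_v\delta_v$ orderings of $S$ have this property. By Lemma 6(a), each contributes $\prod_v\lambda_v$ to the matrix element, and no contribution is negative.

### C.3 A large subtree survives

Choose $B=2^b\ge8$ with $\log(B-1)\ge(1-\gamma/2)\log B$. For a large integer $J$, set
$$L=Jb,\qquad K=(B-1)^J,\qquad\varepsilon=\lambda e^{-K}.$$
For large $J$ we have $K\ge d_r$, so the root term also obeys the decay condition in two dimensions.

Call every leaf *good*. Call a node of height $jb$ good if both of the following hold:

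- None of the fewer than $2B$ wires in the $b$ levels below it fails.
- At least $B-1$ of its $B$ descendants of height $(j-1)b$ are good.

By Lemma 9, the event that such a node is not good has weight at most $f_j$, where $f_0=0$ and
$$f_j=2B\varphi(p)+\tfrac12B^2f_{j-1}^2 .$$
Take $C_\gamma$ large enough that $\beta\ge C_\gamma$ implies $\varphi(p)\le1/(4B^3)$ and $p\le1/4$. Induction then gives $f_j\le4B\varphi(p)\le1/64$. By Lemma 5, the root is good and unexcited with probability at least $1/2$.

Suppose the root is good. Select $B-1$ good descendants at each stage, and keep the wires on the paths to the $K$ selected leaves. The root is alive because its outgoing wires do not fail, so its children are not seeds. Inductively, every node on these paths is alive: the source of its incoming wire is alive, and neither that wire nor its outgoing wires fail.

Let $S$ consist of $r$ and the alive vertices of the kept wires. Then $k=|S|\ge K$, and (7) applies. At most $2B(B-1)^{J-j}$ kept wires have level in $((j-1)b,jb]$. Since $B^{2/3}/(B-1)\le4/7$, equation (6) gives, for large $J$,
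$$\sum_{v\in S}\log\frac1{\lambda_v\delta_v}\le K+\log\frac{L+1}\lambda+2C_1BK\sum_{j\ge1}\Big(\frac{B^{2/3}}{B-1}\Big)^j\le c_0K ,$$
where $c_0=2+3C_1B$.

Therefore $\|h_\varepsilon^k|\emptyset\rangle\|\ge k!\,e^{-c_0k}\ge(ke^{-c_0-1})^k$. The seed set is explosive with $\Lambda=2e^{c_0+2}$, which depends only on $\gamma$. Enlarge $C_\gamma$ to be at least $64\Lambda$. Lemma 8 then applies for all sufficiently large $J$.

### C.4 The number of copies

Choose $J$ maximal subject to $C_2B^J\le n/m$. Since $n/m\ge n^\gamma$, this $J$ tends to infinity with $n$, and
$$K\ge\big(n/(C_2Bm)\big)^{1-\gamma/2}.$$
Let $\rho=\rho_0^{\otimes m}$ and $\rho'=\rho_\varepsilon^{\otimes m}$, padded with maximally mixed qubits to a total of $n$. Lemma 8 and data processing prove part 1.

By part 1, no output has loss below $m/16$ for both targets. A learner achieving this on both therefore distinguishes $\rho^{\otimes N}$ from $\rho'^{\otimes N}$ with advantage at least $1/3$.

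The two relative entropies between $\rho_0$ and $\rho_\varepsilon$ sum to $\beta\varepsilon\,\mathrm{Tr}[(\rho_0-\rho_\varepsilon)F_r]\le2\beta\varepsilon$. Additivity and Pinsker's inequality bound the advantage by $\sqrt{Nm\beta\varepsilon}$. Hence, for sufficiently large $n$,
$$N\ge\frac{e^K}{9m\beta}\ge\exp\big((n/m)^{1-\gamma}\big).\qquad\square$$

## D Proof of Theorem 2: Stable regimes

Bounding Rényi quantities through imaginary-time evolution is a known technique; see [16]. Let $H=H(\theta)$, $H'=H(\theta')$, $\rho=\rho_\theta$ and $\sigma=\rho_{\theta'}$. Suppose that
$$\|e^{\tau H}P_ie^{-\tau H}\|\le A\qquad\text{for all }i\text{ and }0\le\tau\le s\beta/2 .$$

The operator $G(\tau)=e^{\tau H}e^{-\tau H'}$ solves $\dot G=e^{\tau H}(H-H')e^{-\tau H}G$. So $\|G(s\beta/2)\|\le\exp(s\beta A\|\theta-\theta'\|_1/2)$.

We have $\|\sigma^{(1-s)/2}\|_{2\alpha}=1$ and $|\log Z(\theta)-\log Z(\theta')|\le\beta\|\theta-\theta'\|_1$. Hölder's inequality then gives
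$$D_\alpha(\sigma\|\rho)\le\frac2s\log\big\|\rho^{-s/2}\sigma^{s/2}\big\|\le(A+1)\beta\|\theta-\theta'\|_1 .$$

It remains to bound $A$ in each case.

1. Counting overlapping terms bounds the $j$-fold commutator of $H$ with $P_i$ by $(2g^2)^jj!$. Since $\tau\le1/(4g^2)$, we may take $A=2$.
2. For commuting strings, $A=1$.
3. Araki's theorem [8] (see also [9, Theorem 3.1]) bounds $A$ in terms of $\beta$, $g$ and the range, independently of $n$.

Without any assumption, $A=e^{\beta M}$ is valid, and $M\le gn$.

The learner estimates each coefficient to within $\eta/((A+1)\beta M)$ using [6], and outputs the corresponding thermal state. $\square$

## E Proof of Theorem 3: Forward learning

Write $F(\theta)=e^{-\beta H(\theta)}$, and set
$$\omega=\frac{\eta e^{-2\beta}}{4M},\qquad R=\big\lceil2\beta(M+1)+\log(3/\omega)\big\rceil,\qquad\delta=\frac{\omega}{R^2(R+1)} .$$
Choose nodes $x_0,\dots,x_R\in[-1,1]$ that maximize the absolute value of the Vandermonde determinant. By maximality, their Lagrange polynomials satisfy $|L_j|\le1$ on $[-1,1]$. Markov's polynomial inequality then gives $|L_j'|\le R^2$ there.

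**One coefficient.** Let $f(x)$ denote $F$ as a function of one coordinate, with the others fixed arbitrarily in $[-1,1]$. We claim that for $x,y\in[-1,1]$ with $|x-y|\le\delta$,
$$f(x)\preceq(1+\omega)f(y)+\frac\omega{R+1}\sum_{j=0}^Rf(x_j). \tag{8}$$

On the complex circle of radius $e$ we have $\|f\|\le e^{\beta(M+2)}$. By Cauchy's estimate, the Taylor polynomial $T$ of degree $R$ approximates $f$ on $[-1,1]$ to within
$$\zeta=e^{\beta(M+2)-R}\le\omega e^{-\beta M}/3 .$$
Interpolation gives $T(x)-T(y)=\sum_jc_jT(x_j)$, with $|c_j|\le\delta R^2=\omega/(R+1)$. Hence
$$f(x)-f(y)\preceq\sum_jc_jf(x_j)+3\zeta I .$$
Each $f(x_j)$ is positive, and $3\zeta I\preceq\omega f(y)$. This proves (8).

**The model.** Use [6] to obtain $\hat\theta\in[-1,1]^M$ with $\|\hat\theta-\theta\|_\infty\le\delta$. This takes $\mathrm{poly}(n,1/\eta)$ copies.

Let $\xi_1,\dots,\xi_M$ be independent. With probability $(1+\omega)/(1+2\omega)$ let $\xi_i=\hat\theta_i$, and otherwise let $\xi_i$ be a uniformly random node. The learner outputs
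$$\sigma=\frac{\mathbb E\,F(\xi)}{\mathbb E\,Z(\xi)} .$$
This is the visible marginal of the thermal state of
$$\sum_i\big(\xi_iP_i-\beta^{-1}\log\Pr[\xi_i]\big),$$
where each $\xi_i$ is regarded as a classical hidden unit with at most $R+2$ values.

**The loss.** Applying (8) to each coordinate in turn gives $F(\theta)\preceq(1+2\omega)^M\,\mathbb E\,F(\xi)$. The normalizations satisfy
$$\frac{\mathbb E\,Z(\xi)}{Z(\theta)}\le\prod_i\mathbb E\,e^{\beta|\xi_i-\theta_i|}\le\big(e^{\beta\delta}+\omega e^{2\beta}\big)^M .$$
Since $\beta\delta\le\omega$,
$$D_\infty(\rho_\theta\|\sigma)\le M\big(3\omega+\omega e^{2\beta}\big)\le\eta.\qquad\square$$

## F Proof of Theorem 4: Extensive loss from one small error

Use the construction of Section A with all widths equal to $1$, wire lengths $\ell_j$, and $\lambda_v=\lambda$. The graph is the planar H-tree subdivided into unit edges. It has $n=\Theta(2^L)$ vertices, and all terms have bounded range.

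Take $\varepsilon=\lambda e^{-n}$ and $Q=\emptyset$, so that every vertex is alive. Bound (6) still holds. For large $L$, summing it over all wires and adding the root gives
$$\sum_v\log\frac1{\lambda_v\delta_v}\le2n+C_1\sum_{j\ge1}2^{L-j+1}2^{2j/3}=O(n).$$
Apply (7) with $S$ equal to the whole graph. It shows that $Q=\emptyset$ is explosive, with $K=n$ and an absolute constant $\Lambda$.

Let $E\ge n/\Lambda$ and $A_\varepsilon$ be given by Lemma 7. The empty configuration is a ground state of $H_0$, so its weight in $\rho_0$ is at least $2^{-n}$. If $s\beta\ge48\Lambda$, then Lemma 7 and (3) give
$$\mathrm{Tr}(\rho_0A_\varepsilon)\ge2^{-n}e^{-2\Lambda E}\ge e^{-3\Lambda E},\qquad\mathrm{Tr}(\rho_\varepsilon A_\varepsilon)\le e^{-\beta E/8}.$$
By (1),
$$D_\alpha(\rho_0\|\rho_\varepsilon)\ge\frac{\beta E}8-\frac{3\Lambda E}s\ge\frac{\beta n}{16\Lambda}.\qquad\square$$
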